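\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}

\title{Exact Fairness Guarantees for Fixed and Random Draws\\ in Incomplete Round Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In an incomplete round robin tournament, each of $n$ teams meets $k$ opponents. We ask how well the strengths of the opponent sets can be balanced in every outcome of a lottery that gives all pairs of teams the same chance to meet. When all matches are allowed, we determine the exact worst-case answer for all feasible $n$ and $k$, as well as the answer for a single fixed draw. We also give a guarantee for lotteries, and an additive approximation algorithm, in the presence of associations and strength-based pots.
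\end{abstract}

\section{Introduction}\label{sec:intro}
A league with many teams and few match days cannot let everybody play everybody. In an \emph{incomplete Round Robin} (iRR), each of the $n$ teams therefore plays only $k$ others. The league phase of the UEFA Champions League ($n=36$, $k=8$) and the Volleyball Nations League ($n=18$, $k=12$) are run this way. The choice of matches, called the \emph{draw}, may then favor some teams over others.

\citet{WS} measure this effect by the \emph{bandwidth}, the largest difference between two teams in the average strength of their opponents. They prove that minimizing the bandwidth is NP-hard for $k\ge3$. In their experiments, uniformly random draws have a much larger bandwidth than optimal ones, although, as they remark, random draws have the merit of being fair ex ante.

Does an organizer have to choose between these two kinds of fairness? Equal chances do not require that all draws are equally likely. We call a lottery over draws \emph{unbiased} if all \emph{matches} are equally likely, and ask: what bandwidth can an unbiased lottery guarantee in every one of its outcomes, and how does this compare with the guarantee of a fixed draw?

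Let $R$ be the difference in strength between the strongest and the weakest team, and let $\nu(m)$ be the exponent of $2$ in the integer $m$. For all $1\le k\le n-1$ with $nk$ even, we prove the following.
\begin{itemize}
\item When all matches are allowed, the best bandwidth that a fixed draw can guarantee is exactly $\beta(n,k)R/k$, with $\beta$ as in Table~\ref{tab}. It is attained by a draw that is connected if $k\ge2$, and that can be played in $k$ rounds if $n$ is even.
\item When all matches are allowed, the best bandwidth that an unbiased lottery can guarantee is exactly $\lambda(n,k)R/k$, with $\lambda$ as in Table~\ref{tab}. This is our main result.
\item With associations, and with pots of consecutively ranked teams, every lottery can be replaced by one with the same match probabilities in which the strength of each team's opponent set varies by at most $2R/k$. In this setting, the minimum bandwidth can be approximated within an additive $4R/k$ in polynomial time.
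\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case bandwidth, in units of $R/k$, when all matches are allowed.}\label{tab}
\medskip
\begin{tabular}{c|ll}
\toprule
value & fixed draw: $\beta(n,k)$ (Theorem~\ref{thm:fixed}) & unbiased lottery: $\lambda(n,k)$ (Theorem~\ref{thm:main})\\
\midrule
1 & $\nu(n)\ne\nu(k)$ & $(n-1)/k$ is an odd integer\\
2 & $\nu(n)=\nu(k)$ & all remaining cases\\
3 & never & $n/(n-1-k)$ is an odd integer\\
\bottomrule
\end{tabular}
\end{table}

The constructions behind Table~\ref{tab} use only the ranking of the teams, whereas the lower bounds also apply to an organizer who knows the strengths.

Section~\ref{sec:problem} states the problem precisely. Fixed draws are treated in Section~\ref{sec:fixed}, unbiased lotteries in Section~\ref{sec:lot}, and pots and associations in Section~\ref{sec:ext}. Section~\ref{sec:concl} discusses consequences for organizers.

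\subsection{Literature}
The bandwidth problem for arbitrary strengths is due to \citet{WS}, who give complexity results and experiments, but no worst-case bounds. Draws of bandwidth $0$ for the strengths $1,\dots,n$ are studied by \citet{Fro}. Work on the randomness of draws in football, such as \citet{BW} and \citet{CBDG}, concerns the probabilities produced by procedures for knockout rounds and group stages.

The closest earlier results are for \emph{two-sided} problems. \citet{BCKM} implement any fractional bipartite assignment by a lottery in which each agent's realized value is within one object of its expectation, and they apply this to matches between two different leagues. \citet{DFKO} obtain unbiased roundings of a matrix with error below $1$ on all initial intervals of rows and columns. We borrow from these papers the idea of controlling initial intervals of a ranking. \citet{FMS} construct two-sided matchings that are envy-free up to one match when each side shares a ranking, and \citet{AFSV} combine ex-ante and ex-post fairness in the allocation of goods.

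Within a single league, the matrix of matches must be symmetric with zero diagonal. This creates parity obstructions, and Table~\ref{tab} shows that fairness up to one match can fail. We handle these obstructions with the polyhedral theorem of \citet{EJ}.

\section{Problem Description}\label{sec:problem}
The set of teams is $T=[n]=\{1,\dots,n\}$, with real strengths $s_1\ge\dots\ge s_n$, and $R=s_1-s_n$. Throughout, $1\le k\le n-1$ and $nk$ is even. We identify a \emph{draw} with a simple $k$-regular graph $H$ on $T$. It is \emph{schedulable} if it splits into $k$ perfect matchings (rounds). The strength of an opponent set is the average strength of its members, and the \emph{bandwidth} of $H$ is the largest minus the smallest of these $n$ averages. Until Section~\ref{sec:ext}, every draw is allowed.

\begin{definition}
A \emph{lottery} is a probability distribution on draws, and its \emph{outcomes} are the draws of positive probability. It is \emph{unbiased} if each pair of teams meets with probability $\theta=k/(n-1)$.
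\end{definition}

\begin{definition}
Let $d_H(i,j)$ be the number of opponents of team $i$ in $[j]$. The \emph{spread} of $H$ is the maximum of $d_H(i,j)-d_H(i',j)$ over all $i,i',j$.
\end{definition}

By summation by parts, the opponent set of team $i$ has strength
\begin{equation}\label{eq:abel}
s_n+\frac1k\sum_{j=1}^{n-1}(s_j-s_{j+1})\,d_H(i,j).
\end{equation}

\begin{observation}\label{obs:spread}
A draw of spread $\sigma$ has bandwidth at most $\sigma R/k$.
\end{observation}

For lower bounds we use the strengths $s^{(j)}$, $1\le j<n$, that equal $1$ on $[j]$ and $0$ elsewhere. Here $R=1$, and \eqref{eq:abel} equals $d_H(i,j)/k$. The average of the integers $d_H(i,j)$ over $i$ is $kj/n$, which gives the following.

\begin{observation}\label{obs:avg}
If $H$ has bandwidth below $2/k$ for $s^{(j)}$, then $d_H(i,j)\in\{\lfloor kj/n\rfloor,\lceil kj/n\rceil\}$ for all $i$.
\end{observation}

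\section{The worst-case bandwidth of a fixed draw}\label{sec:fixed}
We give two constructions. The first is a circulant graph whose differences are spaced evenly, in the manner of the maximally even sets of \citet{CD}. We use the theorem of \citet{SL} that a circulant graph on $\Z_n$ splits into perfect matchings if one of its differences has even order.

\begin{lemma}\label{lem:circ}
If $n/k$ is not an even integer, there is a connected draw of spread at most $\beta(n,k)$, which is schedulable if $n$ is even.
\end{lemma}
\begin{proof}
Round each of the points $\alpha_t=(2t+1)n/(2k)$, $t\in\Z$, to the nearest integer, choosing the odd one in case of a tie. Call the resulting set $D$. A tie means that $(2t+1)n/k$ is an odd integer, so ties occur only if $\nu(n)=\nu(k)$, and then $n$ is even. Hence $D=-D=D+n$. As $n/k>1$, different points are rounded to different integers, and $0\notin D$. Letting $i$ play $i'$ whenever $i'-i\in D$ therefore defines a draw $H$.

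We have $d_H(i,j)=|D\cap[1-i,j-i]|$. This lies between the numbers of points $\alpha_t$ in the open and in the closed interval from $\frac12-i$ to $j+\frac12-i$, so it differs from $kj/n$ by at most $1$. Without ties the two numbers agree, and equal $\lfloor kj/n\rfloor$ or $\lceil kj/n\rceil$. This proves the bound on the spread.

If $k\nmid n$, then both $\lfloor n/k\rfloor$ and $\lceil n/k\rceil$ occur as gaps between consecutive elements of $D$. If $n/k$ is an odd integer, all elements of $D$ are odd, and the gaps alternate between $n/k-1$ and $n/k+1$. In both cases $D$ generates $\Z$, so $H$ is connected. In particular, $D$ has an odd element, which has even order in $\Z_n$ if $n$ is even.
\end{proof}

\begin{lemma}\label{lem:blocks}
If $Q=n/k$ is an even integer, there is a schedulable draw of spread at most $1$, which is connected if $k\ge2$.
\end{lemma}
\begin{proof}
Cut the ranking into $k$ blocks of $Q$ teams, and label the teams of block $a\in\Z_k$ by $(a,x)$, $x\in\Z_Q$. For all $a,a'\in\Z_k$, let $(a,x)$ play $(a',1-x)$ in round $a+a'$, except that for $a=a'=0$ we let $(0,x)$ play $(0,3-x)$. As $Q$ is even, nobody plays itself. Each team has one opponent in each block, so the spread is at most $1$. For $k\ge2$, the walks $(0,x),(1,1-x),(1,x),(0,1-x),(0,x+2)$ connect all of block $0$, and hence all teams.
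\end{proof}

\begin{theorem}\label{thm:fixed}
There is a draw whose bandwidth is at most $\beta(n,k)R/k$ for all strengths $s_1\ge\dots\ge s_n$. It is connected if $k\ge2$, and schedulable if $n$ is even. Conversely, there are strengths with $R=1$ for which every draw has bandwidth at least $\beta(n,k)/k$.
\end{theorem}
\begin{proof}
Existence follows from Observation~\ref{obs:spread} and Lemmas~\ref{lem:circ} and~\ref{lem:blocks}. For $s^{(1)}$, every draw has bandwidth $1/k$. If $\nu(n)=\nu(k)$, then $g=\gcd(n,k)$ is even, while $j=n/g$ and $k/g$ are odd. By Observation~\ref{obs:avg}, a draw of bandwidth below $2/k$ for $s^{(j)}$ induces a $(k/g)$-regular graph on $[j]$. No regular graph has odd degree and odd order.
\end{proof}

\section{The worst-case bandwidth of an unbiased lottery}\label{sec:lot}
We write $h=n-1-k$ for the degree of the complement $\bar H$ of a draw. Note that $nh$ is even. Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:expl} settles two divisible cases explicitly. The other cases rely on the criterion of Section~\ref{sec:cut}, which we verify in Sections~\ref{sec:few} and~\ref{sec:many}.

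\subsection{Lower bounds}\label{sec:low}
\begin{lemma}\label{lem:low2}
If $q=(n-1)/k$ is not an odd integer, there is a $j$ such that every unbiased lottery has an outcome of bandwidth at least $2/k$ for $s^{(j)}$.
\end{lemma}
\begin{proof}
Here $k\ge2$, so $j=\lfloor q\rfloor+1<n$. Moreover $kj\ge n$. If all outcomes have bandwidth below $2/k$, Observation~\ref{obs:avg} gives $d_H(i,j)\ge1$ for all $i$ in all outcomes. For $i\le j$, the expectation of $d_H(i,j)$ is $\lfloor q\rfloor/q$. Hence $q$ is an integer, and every outcome induces a perfect matching on $[q+1]$. Then $q$ is odd, a contradiction.
\end{proof}

\begin{lemma}\label{lem:low3}
If $n=hQ$ for an odd integer $Q$, every unbiased lottery has an outcome of bandwidth at least $3/k$ for $s^{(Q)}$.
\end{lemma}
\begin{proof}
We have $Q\ge3$, and $h\ge2$ because $nh$ is even. Let $e$ be the number of edges of $\bar H$ inside $[Q]$. The expectation of $2e$ is
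\[Q(Q-1)\frac{h}{n-1}=(Q-1)\frac n{n-1}>Q-1.\]
Since $Q$ is odd, some outcome has $2e\ge Q+1$. In it, some $i\le Q$ has two $\bar H$-neighbors in $[Q]$, so $d_H(i,Q)\le Q-3$. Only $hQ-2e<n-Q$ edges of $\bar H$ leave $[Q]$, so some $i'>Q$ has $d_H(i',Q)=Q$.
\end{proof}

\subsection{Two explicit lotteries}\label{sec:expl}
\begin{lemma}\label{lem:one}
If $q=(n-1)/k$ is an odd integer, there is an unbiased lottery whose outcomes have spread at most $1$.
\end{lemma}
\begin{proof}
Give the pair $i<i'$ the type $(\lceil i/q\rceil,\lceil(i'-1)/q\rceil)$. The pairs of type $(a,a)$ form a $K_{q+1}$, and those of type $(a,c)$ with $a<c$ form a $K_{q,q}$. As $q+1$ is even, each of these graphs splits into $q$ perfect matchings. Let $H_r$ be the union of their $r$-th matchings. Then $H_1,\dots,H_q$ partition the pairs, and we pick one uniformly.

List the $n-1$ teams other than $i$ by rank, and cut the list into $k$ groups of $q$. Each group is the neighborhood of $i$ in the graph of one type. Thus, in $H_r$, team $i$ has one opponent in each group. It follows that $H_r$ is a draw, and that $\lfloor(j-1)/q\rfloor\le d_{H_r}(i,j)\le\lceil j/q\rceil$. These bounds differ by $1$.
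\end{proof}

\begin{lemma}\label{lem:even}
If $n=hQ$ for an even integer $Q$, there is an unbiased lottery whose outcomes have spread at most $2$.
\end{lemma}
\begin{proof}
Cut the ranking into $h$ blocks of $Q$ teams. With probability $\pi=h(Q-1)/(n-1)\le1$, let $M$ be a perfect matching of $T$ with all edges inside blocks. Otherwise, which requires $h\ge2$, let $M$ match the second half of each block to the first half of the cyclically next one. Obtain $\bar H$ by adding, between every two blocks, a perfect matching that avoids $M$. Finally, apply a uniformly random permutation of $T$ that maps blocks to blocks.

A pair inside a block lies in $\bar H$ with probability $\pi/(Q-1)=h/(n-1)$. The other pairs are equally likely and $\bar H$ is $h$-regular, so they have this probability too. The teams that $i$ does not play, including $i$ itself, are one team from each block and one further team. Hence $\lfloor j/Q\rfloor\le j-d_H(i,j)\le\lfloor j/Q\rfloor+2$.
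\end{proof}

\subsection{A cut criterion}\label{sec:cut}
Take variables $x_{ij}=x_{ji}$ for $i\ne j$, and $y_{ij}$ for $i\in T$ and $1\le j<n$. With the constants $x_{ii}=y_{i0}=0$ and $y_{in}=k$, consider the system
\begin{equation}\label{eq:sys}
y_{ij}-y_{i,j-1}-x_{ij}=0\qquad\text{for all }(i,j)\in T\times T.
\end{equation}
We impose $0\le x_{ij}\le1$, and integer bounds on each $y_{ij}$. The latter are $-1$ and $n$ unless stated otherwise. The integer solutions are the draws $H$ for which $y_{ij}=d_H(i,j)$ respects the bounds.

Each variable occurs in exactly two equations, with coefficient $\pm1$. We therefore view the equations as \emph{nodes} of a graph, arranged in a square array. The variable $y_{ij}$ is a \emph{row edge} joining $(i,j)$ to $(i,j+1)$, and $x_{ij}$ is a \emph{match edge} joining $(i,j)$ to $(j,i)$. For a node set $S$, the edges with exactly one end in $S$ are \emph{cut}, and form the set $\delta(S)$. We use the following theorem of \citet{EJ}; see also \citet[Chapter~36]{Sch}.

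\begin{theorem}[Edmonds and Johnson]\label{thm:EJ}
Let each column of the matrix $B$ have exactly two nonzero entries, each $\pm1$, and let $\rho,\underline z,\overline z$ be integer vectors. A solution of $Bz=\rho$, $\underline z\le z\le\overline z$ is a convex combination of integer solutions if and only if
\begin{equation}\label{eq:blossom}
\sum_{e\in\delta(S)}|z_e-\kappa_e|\ge1
\end{equation}
for every node set $S$ and all choices $\kappa_e\in\{\underline z_e,\overline z_e\}$ for which $\sum_{v\in S}\rho_v+\sum_{e\in\delta(S)}\kappa_e$ is odd.
\end{theorem}

These inequalities can be separated in polynomial time \citep{PR}. Hence one can optimize over the convex hull, and write a rational point of it as a convex combination of integer solutions, in polynomial time \citep{GLS}.

Let $z^*$ be the solution of \eqref{eq:sys} with $x_{ij}=\theta$ for all $i\ne j$. It has $y_{ij}=\theta j$ for $i>j$, and $y_{ij}=\theta(j-1)$ for $i\le j$. Suppose that $z^*$ respects the bounds. The \emph{cost} of an edge $e$ is the distance from $z^*_e$ to its nearer bound, and the cost of $S$ is the total cost of $\delta(S)$.

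Call $S$ \emph{signable} if its equations can be added with signs $\pm1$ so that all edges inside $S$ cancel. We need two kinds of signable sets.
\begin{itemize}
\item[(S1)] $S$ contains no diagonal node $(i,i)$. Use $+$ above the diagonal and $-$ below it.
\item[(S2)] $S$ lies in at most three rows, and at most two match edges lie inside $S$. Use one sign per row, with opposite signs for rows joined by such an edge.
\end{itemize}

\begin{lemma}\label{lem:crit}
Suppose that $z^*$ respects the bounds, and that every node set of cost below $1$ is signable or has a signable complement. Then there is an unbiased lottery whose outcomes respect the bounds, and it can be computed in polynomial time.
\end{lemma}
\begin{proof}
We check \eqref{eq:blossom} for $z^*$. It is immediate if $S$ has cost at least $1$. Since $nk$ is even, $S$ and its complement give the same inequalities, so we may assume that $S$ is signable. The signed sum of its equations shows that $\sum_{e\in\delta(S)}\pm(z^*_e-\kappa_e)$ is an odd integer for suitable signs. This implies \eqref{eq:blossom}.
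\end{proof}

\subsection{Few opponents, and a general bound}\label{sec:few}
\begin{lemma}\label{lem:few}
There is an unbiased lottery whose outcomes have spread
\begin{itemize}
\item[(i)] at most $3$, if $k\le n-2$;
\item[(ii)] at most $2$, if $2\le k\le(n-1)/2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), impose $c_j-1\le y_{ij}\le c_j+2$, where $c_j=\lfloor\theta(j-\frac12)\rfloor$. Each row edge then costs at least $1-\theta/2\ge\frac12$. For (ii), impose $c_j-1\le y_{ij}\le c_j+1$, where $c_j$ is an integer nearest to $\theta(j-\frac12)$. Each row edge then costs at least $(1-\theta)/2\ge\frac14$, and $n\ge5$. Match edges cost $\min\{\theta,1-\theta\}$. In both cases, every edge thus costs at least $1/(n-1)$.

Let $S$ have cost below $1$. Suppose that row $i$ lies inside $S$ and row $i'$ lies outside. These rows are joined by $n-1$ edge-disjoint paths: one match edge, and a path $(i,j),(j,i),\dots,(j,i'),(i',j)$ for every other $j$. This forces cost at least $1$. So, after complementing if necessary, $S$ contains no entire row, and every row that meets $S$ contains a cut row edge.

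In case (i), $S$ meets at most one row, and (S2) applies. In case (ii), $S$ meets at most three rows. If (S2) does not apply, it meets a set $I$ of exactly three rows, and contains the three match edges between them. Each of these rows has exactly one cut row edge, and $\theta>\frac13$. No match edge is cut, as $3(1-\theta)/2+\theta\ge1$. Hence $S\subseteq I\times I$.

In the middle one of the three rows, $S$ is an initial or final interval of columns that lies in $I$ and contains both $\min I$ and $\max I$. So $I=\{1,2,3\}$ or $I=\{n-2,n-1,n\}$. In the first case, $y_{13}$ and $y_{23}$ are cut and $c_3=1$. In the second, $y_{n-1,n-3}$ and $y_{n,n-3}$ are cut and $c_{n-3}=k-1$. Either way, these two edges cost $2\theta>\frac23$ each, a contradiction. Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\subsection{Many opponents}\label{sec:many}
When $k$ is large, row edges can be very cheap, and the bounds have to be placed with more care. In this section, intervals consist of integers.

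\begin{lemma}\label{lem:many}
If $1\le h<(n-1)/2$ and $h\nmid n$, there is an unbiased lottery whose outcomes have spread at most $2$.
\end{lemma}
\begin{proof}
Put $N=n-1$ and $\mu=\lfloor n/h\rfloor\ge2$. Choose integers $b_0=0,b_1,\dots,b_h=n+1$ such that
\[0\le r_t\le h,\qquad\text{where } r_t=hb_t-tn;\]
for instance, $b_t=\lceil tn/h\rceil$ for $t<h$. Since $h\nmid n$, each $m_t=b_t-b_{t-1}$ equals $\mu$ or $\mu+1$. Define the nonnegative integers
\[e_t=h-r_t,\qquad \ell_t=t+r_t=hb_t-tN,\qquad u_t=h-t+e_t=2h-\ell_t.\]
Then $\ell_0=u_h=0$, and
\begin{equation}\label{eq:m}
hm_t=N+u_{t-1}-u_t.
\end{equation}

\emph{The bounds.} For a draw, $w_{ij}=j-y_{ij}$ counts the teams in $[j]$ that $i$ does not play, including $i$ itself. It is nondecreasing in $j$, and lies in $[0,h+1]$. We impose
\[w_{i,b_t}\ge t\quad\text{and}\quad w_{i,b_t-1}\le t+1\qquad(i\in T,\ 1\le t<h).\]
These bounds give $t\le w_{ij}\le t+2$ whenever $b_t\le j<b_{t+1}$, and so they force spread at most $2$.

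At $z^*$ we have $Nw_{ij}=hj$ for $i>j$, and $Nw_{ij}=N+h(j-1)$ for $i\le j$. Substitution shows that $z^*$ respects the bounds. From now on we multiply all costs by $N$. They are as follows, for $1\le t<h$.
\begin{itemize}
\item The edges $y_{i,b_t}$ with $i>b_t$ cost $\ell_t$, and the edges $y_{i,b_t-1}$ with $i<b_t$ cost $u_t$. We call these \emph{light}.
\item The edges $y_{i,b_t}$ with $i\le b_t$ and $y_{i,b_t-1}$ with $i\ge b_t$ cost at least $N-h>h$. We call these \emph{heavy}.
\item All other row edges cost at least $N$, and match edges cost $h$.
\end{itemize}
Reversing the ranking replaces $b_t$ by $n+1-b_{h-t}$, which is again an admissible choice, and exchanges $\ell_t$ with $u_{h-t}$. This is what we mean by symmetry below.

Consider the intervals
\[A_a=(b_{a-1},b_a],\qquad C_c=[b_{c-1},b_c),\qquad P_a=(b_{a-1},b_a).\]
The nodes are partitioned into \emph{cells} $\langle a,c\rangle$, $1\le a\le c\le h$, where
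\[\langle a,a\rangle=P_a\times P_a,\qquad\langle a,c\rangle=(A_a\times C_c)\cup(C_c\times A_a)\quad(a<c).\]
The light edges are exactly the edges between different cells.

Let $S$ have cost below $N$, and let $f$ be its indicator function. We show in three steps that $f$ is constant on the diagonal nodes. Then (S1) and Lemma~\ref{lem:crit} finish the proof.

\medskip\noindent\emph{Step 1: every cut row edge is light.}
Otherwise, by symmetry, a heavy edge $y_{ij}$ with $i\le j=b_t$ is cut. Let $i\in A_a$, and choose another $i'\in A_a$. We have $j,j+1\in C_{t+1}$. Consider the closed walk
\[(i,j),(i,j+1),(j+1,i),\dots,(j+1,i'),(i',j+1),(i',j),(j,i'),\dots,(j,i),(i,j),\]
where the dots follow a row, and a step from a diagonal node to itself is omitted. The walk stays in $\langle a,t+1\rangle$ and uses $y_{ij}$ once. It therefore contains another cut edge, which is not light. The cost is at least $(N-h)+h=N$, a contradiction.

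\medskip\noindent\emph{Step 2: $f$ is constant on each cell.}
Let $i,i'\in A_a$, with $a<h$. By Step~1, $f$ is constant on the columns $C_c$ in each of these two rows, for every $c>a$. Suppose that the rows differ on some such $C_c$, and take $c$ largest. For each $j\in C_c$ we have $f(j,i)=f(j,i')$, so one of the match edges $x_{ij},x_{i'j}$ is cut. This gives $m_c$ distinct edges, since at most one of $i,i'$ is in $C_c$. If $c<h$, the rows agree on $C_{c+1}$, so a light edge of cost $u_c$ is cut as well. If $c=h$, then $u_c=0$. By \eqref{eq:m}, the cost is at least $hm_c+u_c\ge N$, a contradiction.

So, for $a<c$, $f$ is constant on $A_a\times C_c$ and, by symmetry, on $C_c\times A_a$. These two constants agree. Indeed, the sets either share a node or are joined by $m_am_c$ match edges, of total cost at least $h\mu^2\ge h(\mu+1)>N$.

Finally, suppose that two rows $i,i'\in P_a$ differ on the columns $P_a$. Each row of $\langle a,a\rangle$ is constant, so at least $|P_a|-1=m_a-2$ match edges are cut. They cost at least $h(m_a-2)=N-u_a-\ell_{a-1}$. The two rows agree in the neighboring cells. Hence a light edge of cost $u_a$ is cut if $a<h$, and one of cost $\ell_{a-1}$ is cut if $a>1$. As $u_h=\ell_0=0$, the total is again at least $N$.

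\medskip
Write $F(a,c)$ for the value of $f$ on $\langle a,c\rangle$. The cells are joined as follows.
\begin{itemize}
\item $\langle a,c\rangle$ and $\langle a,c+1\rangle$ are joined by edges of cost $u_c$. There are $m_a$ of them if $a<c$, and $m_a-1$ if $a=c$.
\item $\langle a,c\rangle$ and $\langle a+1,c\rangle$ are joined by edges of cost $\ell_a$. There are $m_c$ of them if $a+1<c$, and $m_c-1$ if $a+1=c$.
\end{itemize}
Every diagonal node lies in a cell $\langle t,t\rangle$ or $\langle t,t+1\rangle$. By symmetry, only the following step remains.

\medskip\noindent\emph{Step 3: $F(t,t)=F(t,t+1)$ for $1\le t<h$.}
Suppose not. Let $a\ge0$ be smallest such that $F(a',t)\ne F(a',t+1)$ for all $a'\in(a,t]$. Put
\[d=t-a\ge1,\qquad\tau=h-t\ge1,\qquad G=b_t-b_a-1\ge d\mu-1\ge1.\]
Then $G$ edges of cost $u_t$ are cut. With $\varepsilon=e_t+r_a\ge0$, we have
\begin{equation}\label{eq:G}
hG=dn-\varepsilon,\qquad u_t+\ell_a=h-d+\varepsilon.
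\end{equation}
We claim that
\begin{equation}\label{eq:block}
G(u_t+\ell_a)\ge N.
\end{equation}
If $\varepsilon=0$, then $h\mid dn$. As $h\nmid n$, this forces $2\le d\le h-2$, and the left side equals $nd(h-d)/h\ge n$. If $\varepsilon\ge1$, then $G\ge1\ge(h-d+1)/h$ gives
\[G(h-d+\varepsilon)\ge(h-d+1)\Bigl(G+\frac{\varepsilon-1}h\Bigr)=\frac{(h-d+1)(dn-1)}h\ge\frac{d(h-d+1)}hN\ge N.\]

Since $\ell_0=0$, \eqref{eq:block} excludes $a=0$. So $a\ge1$ and $F(a,t)=F(a,t+1)$. Consequently $F(a,c)\ne F(a+1,c)$ holds for exactly one $c\in\{t,t+1\}$. Extend this $c$ to a maximal interval $(v,v']\subseteq(a,h]$ of indices with the same property. Then $v'\ge t$. If $v=a$, at least $G$ edges of cost $\ell_a$ are cut, and \eqref{eq:block} gives a contradiction. So $v>a$, and $W=b_{v'}-b_v\ge\mu$ edges of cost $\ell_a$ are cut. If $d=1$, then $W\ge m_t-1=G$, and \eqref{eq:block} applies again. Hence $d\ge2$.

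We have $hW=(v'-v)n+r_{v'}-r_v\ge n-e_{v'}$. Put $X=0$ if $v'=t$, and $X=u_{v'}\ge e_{v'}$ if $v'>t$. In both cases,
\begin{equation}\label{eq:W}
Wa+X\ge a(n-e_t)/h.
\end{equation}
The cut edges not yet counted cost at least $X$. Indeed, $X=0$ unless $t<v'<h$. In that case, $F(a,v'+1)=F(a+1,v'+1)$ by maximality, so $F(a',v')\ne F(a',v'+1)$ for some $a'\in\{a,a+1\}$, and an edge of cost $u_{v'}$ is cut.

Using \eqref{eq:W}, and then \eqref{eq:G} in the term $G\tau$, we find that the cost of $S$ is at least
\begin{align*}
G(\tau+e_t)+W(a+r_a)+X
&\ge G\tau+Ge_t+r_a+\frac{a(n-e_t)}h\\
&=\frac{(d\tau+a)n}h+e_t\Bigl(G-\frac{\tau+a}h\Bigr)+r_a\Bigl(1-\frac\tau h\Bigr)\\
&\ge\frac{(d\tau+a)n}h+e_t(G-1).
\end{align*}
If $\tau\ge2$, then $d\tau+a\ge d+\tau+a=h$, and the cost is at least $n$. If $\tau=1$, then $d\tau+a=h-1$, and $e_t\ge1$ because $r_{h-1}\equiv n\not\equiv0\pmod h$. Moreover, $G\ge2\mu-1\ge\mu+1>n/h$. The cost therefore exceeds $(n-n/h)+(n/h-1)=N$. This contradiction completes the proof.
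\end{proof}

Together, the lemmas of this section cover all values of $n$ and $k$.

\begin{theorem}\label{thm:main}
There is an unbiased lottery, which can be sampled in polynomial time, all of whose outcomes have bandwidth at most $\lambda(n,k)R/k$ for all strengths $s_1\ge\dots\ge s_n$. Conversely, there are strengths with $R=1$ for which every unbiased lottery has an outcome of bandwidth at least $\lambda(n,k)/k$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:fixed} and Lemmas~\ref{lem:low2} and~\ref{lem:low3}. For the upper bounds, we bound the spread and use Observation~\ref{obs:spread}. If $(n-1)/k$ is an odd integer, which includes $k=1$ and $k=n-1$, use Lemma~\ref{lem:one}. If $n/h$ is an odd integer, use Lemma~\ref{lem:few}(i). In the remaining cases, use Lemma~\ref{lem:few}(ii) if $k\le(n-1)/2$. For larger $k$, use Lemma~\ref{lem:even} if $h\mid n$, and Lemma~\ref{lem:many} if $h\nmid n$.
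\end{proof}

\section{The extended case: pots and associations}\label{sec:ext}
Now let the teams be partitioned arbitrarily into associations, and let the ranking be cut into $p\ge1$ pots of $n/p$ consecutive teams, where $p$ divides $n$ and $k$. A draw is \emph{feasible} if no two teams of one association meet, and each team has $k/p$ opponents in each pot. Equal match probabilities are then impossible in general, so we allow any attainable probabilities. The proof below uses the classical decomposition of a bidirected circulation into closed trails.

\begin{theorem}\label{thm:ext}
For every lottery over feasible draws, there is a lottery over feasible draws with the same match probabilities in which the strength of each team's opponent set differs by at most $2R/k$ between any two outcomes. If the match probabilities are rational, it can be computed from them in polynomial time. The constant $2$ cannot be lowered in general.
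\end{theorem}
\begin{proof}
Feasibility amounts to bounds in system \eqref{eq:sys}: we fix $x_{ij}=0$ within associations, and $y_{ij}=kj/n$ when $j$ is a multiple of $n/p$. Among the distributions on integer solutions $z=(x,y)$ with the given mean, take one that minimizes the expectation of $\|z\|^2$. We claim that any two outcomes $z,z'$ differ by at most $2$ in each coordinate. By \eqref{eq:abel}, this proves the first statement.

Suppose that $z_e-z'_e\ge3$. Replace every edge $f$ by $|z_f-z'_f|$ parallel copies. Give each end of a copy the sign of its contribution to the corresponding equation, evaluated at $z-z'$. Every node has equally many positive and negative ends, and we pair them off. This splits the copies into closed trails that enter and leave each node through ends of opposite sign.

Some closed trail of this kind contains at least one, but not all, of the copies of $e$. This is clear unless all copies lie on one trail. In that case two of them are traversed in the same direction, and we take the part from the start of the first to the start of the second.

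Let $g_f$ be the number of copies of $f$ on this trail, with the sign of $z_f-z'_f$. Then $z-g$ and $z'+g$ are integer solutions of \eqref{eq:sys}. They lie coordinatewise between $z$ and $z'$, strictly so in coordinate $e$, and hence respect all bounds. Moving a small equal probability from each of $z,z'$ to these two solutions preserves the mean and lowers the expectation of $\|z\|^2$. This proves the claim.

The argument works for arbitrary integer bounds. We can therefore restrict the variables $y_{ij}$, one at a time, to three consecutive values while keeping the mean in the convex hull of the integer solutions. At most three such windows contain the mean of $y_{ij}$, and each can be tested by separating \eqref{eq:blossom}. At the end, we decompose the mean into integer solutions.

For sharpness, take $n=5$, $k=2$, all matches allowed, and the cycles $(5,1,3,4,2)$ and $(5,3,1,2,4)$ with probability $\frac12$ each. These are the only draws that contain $\{1,3\}$ and $\{2,4\}$ and avoid $\{1,4\}$ and $\{2,3\}$, so no other lottery has the same match probabilities. For $s^{(2)}$, the opponent set of team $5$ has strength $1=2R/k$ in one outcome and $0$ in the other.
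\end{proof}

Deciding whether bandwidth $0$ is attainable is NP-complete \citep{WS}, so the minimum bandwidth has no polynomial-time multiplicative approximation unless $\mathrm P=\mathrm{NP}$. An additive one does exist.

\begin{corollary}
For rational strengths, if a feasible draw exists, one can find in polynomial time a feasible draw whose bandwidth exceeds the minimum by at most $4R/k$.
\end{corollary}
\begin{proof}
Over the convex hull of the feasible draws, minimize the largest minus the smallest of the values \eqref{eq:abel}, with $y_{ij}$ in place of $d_H(i,j)$. This linear program is solvable in polynomial time, and its value is at most the minimum bandwidth. Apply Theorem~\ref{thm:ext} to an optimal point, and take any outcome. The strength of each opponent set is within $2R/k$ of its expectation.
\end{proof}

\section{Conclusion and managerial implications}\label{sec:concl}
When all matches are allowed, equal chances and balanced opponent sets are nearly compatible. An organizer who knows only the ranking can make all matches equally likely and still guarantee a bandwidth of at most $2R/k$. The only exception is that $n/(n-1-k)$ is an odd integer, where the guarantee is $3R/k$.

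Consider $n=36$ and $k=8$, without association constraints. Letting two teams meet when their ranks differ by $\pm2,\pm7,\pm11$ or $\pm16$ modulo $36$ gives a connected draw that fits in eight rounds and has bandwidth at most $R/8$. An unbiased lottery can guarantee $R/4$, and no less. With only seven matches per team, an unbiased lottery can guarantee $R/7$, because $35/7$ is odd. Playing one match fewer can thus improve the guarantee.

Our lotteries control the bandwidth only. We leave open whether the bounds of Theorem~\ref{thm:main} can be met, for even $n$ and $k\ge2$, with outcomes that are all connected and schedulable.

\end{document}
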